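# On the dimension dependence of basins of attraction for spike position estimation: a sharp restricted isometry threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the least-squares estimation of the positions of $k$ separated spikes of unit amplitude in $\mathbb R^d$ from noiseless Fourier measurements. Suppose the measurements have a restricted isometry property with constant $\gamma$ for a Gaussian kernel of width $\lambda$. Traonmilin, Aujol, Bénard and Leclaire obtained a strong basin of attraction with radius of order $\lambda/d$, and suggested that the factor $1/d$ might be avoidable. We show that, for well separated spikes, the answer changes at $\gamma=1/3$. Below this value, every Fourier operator has a strong basin with radius of order $\lambda$, independently of $d$, $k$ and the frequencies. Above it, for every large enough $k$, we construct operators with the standard weights that have a spurious local minimum at distance $O_{k,\gamma}(\lambda/d)$ from the true positions. For one spike the threshold is $0.697\ldots$, and for basins of strong convexity it is of order $1/\sqrt k$.

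## 1 Introduction

For $\theta=(s_1,\dots,s_k)\in(\mathbb R^d)^k$, let $\phi(\theta)=\sum_i\delta_{s_i}$. The unknown positions $\theta^*=(t_1,\dots,t_k)$ are observed through $A\phi(\theta^*)$, where $A$ is a *Fourier operator*:

$$(Ax)_l=w_l\int e^{-j\langle\omega_l,t\rangle}\,\mathrm dx(t),\qquad w_l\ge0,\quad \omega_l\in\mathbb R^d,\quad l=1,\dots,m. \tag{1}$$

They are estimated by the gradient descent $\theta_{n+1}=\theta_n-\tau\nabla g(\theta_n)$ on the non-convex functional

$$g(\theta)=\|A\phi(\theta)-A\phi(\theta^*)\|^2. \tag{2}$$

The works [2, 3] derive basins of attraction of $\theta^*$ from a restricted isometry property (RIP) with respect to a kernel. For the Gaussian kernel of width $\lambda$, the RIP holds for suitable random frequencies [4]. These are used with the *standard weights*

$$w_l=\frac{Z_d}{\sqrt m}\,c(\omega_l),\qquad c(\omega)=\Big(1+\frac{\lambda^2\|\omega\|^2}{d}\Big)^{-1},\qquad Z_d^2=4+\frac2d. \tag{3}$$

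For these weights and any RIP constant $\gamma<1$, Theorem 3.2 of [1] gives a ball with radius of order $\lambda/d$ on which $g$ is strongly convex and the descent converges linearly. The upper bound in [1] is of order $\lambda$, which leaves a gap of a factor $d$. Remark 3.1 of [1] proposes to close it with either a RIP on differences of secants or a concentration argument for random frequencies.

Other known basins rely on more information about the operator. In dimension one, Ferreira Da Costa and Chi [5] obtain a basin independent of $k$ for low-pass measurements. Kalra, Ferreira Da Costa and Lee [6] obtain a basin of convexity, also in dimension one, whose radius involves spectral moments up to order four. Fannjiang and Li [7] study a different functional, from the MUSIC method, in several dimensions. Our question is what the RIP alone implies. The closest result of this type is the threshold $1/2$ of Zhang, Sojoudi and Lavaei [8] for rank-one matrix recovery.

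### Contributions

We determine when the factor $1/d$ can be removed. Below, $\sigma$ is the coherence parameter of Section 2. It tends to $0$ as the separation grows.

- In Section 3, we show that if $\gamma+\sigma<1/3$, every Fourier operator has an explicit strong basin of attraction whose radius and convergence rate do not depend on $d$, $k$ or $m$. This uses the RIP with arbitrary amplitudes, as in [2]. Under the unit-amplitude RIP of [1], the same condition gives a radius that may depend on $k$ but not on $d$.
- In Section 4, we show that $1/3$ is optimal. For $\gamma>1/3$, and for large $k$, separation and dimension, there are operators with standard weights for which $g$ has a spurious local minimum at distance $O_{k,\gamma}(\lambda/d)$ from $\theta^*$. In this range, the order in $d$ obtained in [1] cannot be improved.
- In the same two sections, we show that the threshold for a dimension-free basin of strong convexity lies between $1/(10\sqrt k)$ and $1/\sqrt k$, for $k\ge4$ and large separation. A strong convexity argument therefore cannot give our first result.
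- In Section 5, we compute the threshold for one spike, which is $0.697\ldots$

The lower bound combines the usual polarization of the RIP [9] with a random selection in the spirit of Maurey's empirical method [10]. The examples are variants of Riesz products [11]. Their RIP is checked by counting common neighbours, as in [12].

## 2 Tools

We write $\|\cdot\|$ for Euclidean and operator norms, $z^{(l)}$ for the coordinates of $z\in\mathbb R^d$, $(e_l)$ for the canonical basis, and $\operatorname{sinc}y=\sin(y)/y$. Let $\partial_u\delta_s=\frac{\mathrm d}{\mathrm dt}\delta_{s+tu}|_{t=0}$, so that $\partial_u\phi(\theta)=\sum_i\partial_{u_i}\delta_{s_i}$. **In all proofs we rescale to $\lambda=1$.**

**Definition 2.1** (Kernels). For an even $\mathcal C^2$ function $W$, set

$$\langle x,x'\rangle_W=\iint W(s-s')\,\mathrm dx(s)\,\mathrm dx'(s').$$

The function $W$ is positive definite if $W(z)=\int\cos\langle\omega,z\rangle\,\mathrm d\nu_W(\omega)$ for a positive measure $\nu_W$. Then $\|x\|_W=\langle x,x\rangle_W^{1/2}$ is a seminorm. The kernel of the operator (1) is given by $\nu_W=\sum_lw_l^2\delta_{\omega_l}$, and it satisfies $\|Ax\|=\|x\|_W$ for real $x$.

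These forms extend to derivatives of Dirac measures, with

$$\langle\partial_u\delta_s,\partial_{u'}\delta_{s'}\rangle_W=-u^T\nabla^2W(s-s')u'. \tag{4}$$

The reference kernel is $h(z)=e^{-\|z\|^2/(2\lambda^2)}$. For $\lambda=1$ and $\rho=\|s-s'\|$, we have

$$\|\partial_u\delta_s\|_h=\|u\|,\qquad \rho^2(1-\rho^2/4)\le\|\delta_s-\delta_{s'}\|_h^2\le\rho^2. \tag{5}$$

**Definition 2.2** (RIP and coherence). Let $\Sigma_{k,\epsilon}$ be the set of measures $\sum_{i=1}^k\alpha_i\delta_{s_i}$ with $\alpha_i\in\mathbb R$, $\|s_i\|\le R$, and $\|s_i-s_l\|>\epsilon$ for $i\ne l$. The operator $A$ has the RIP with constant $\gamma$ if

$$(1-\gamma)\|x\|_h^2\le\|Ax\|^2\le(1+\gamma)\|x\|_h^2\quad\text{for all }x\in\Sigma_{k,\epsilon/2}-\Sigma_{k,\epsilon/2}. \tag{6}$$

The *unit-amplitude RIP* is the weaker property obtained by imposing $\alpha_i=1$.

A dipole is a real measure supported on at most two points, at distance at most $\epsilon/2$. The coherence $\mu_h$ is the least number such that $|\langle\pi,\pi'\rangle_h|\le\mu_h\|\pi\|_h\|\pi'\|_h$ for all dipoles whose supports are more than $\epsilon/2$ apart. We set

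$$\sigma=(k-1)\mu_h,\qquad a=(1-\gamma)(1-\sigma),\qquad b=(1+\gamma)(1+\sigma).$$

In every dimension, $\sigma$ is small once $\epsilon/\lambda$ is a large multiple of $\sqrt{\log 2k}$. See [4], or (19) below.

**Assumption 2.1.** $A$ is a Fourier operator that has the RIP with constant $\gamma<1$, and $\sigma<1$. The true positions satisfy $\|t_i\|\le R-\epsilon/4$ and $\|t_i-t_l\|>\epsilon$ for $i\ne l$.

From now on, $W$ is the kernel of $A$. The next lemma is contained in [2, Section 2.3].

**Lemma 2.1.** *Under Assumption 2.1, let each $\pi_i$ be a real multiple of some $\delta_s-\delta_{s'}$ or $\partial_u\delta_s$, with $s,s'$ in the open ball $B(t_i,\epsilon/4)$. Then*

$$a\sum_i\|\pi_i\|_h^2\le\Big\|\sum_i\pi_i\Big\|_W^2\le b\sum_i\|\pi_i\|_h^2 .$$

*Proof.* For differences, apply (6) and bound the cross terms using $\mu_h$. Derivatives are limits of multiples of differences. □

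Since $g(\theta)=\sum_{i,l}[W(s_i-s_l)-2W(s_i-t_l)+W(t_i-t_l)]$, the gradient and the Hessian $H_\theta$ of $g$ satisfy

$$\tfrac12\langle\nabla g(\theta),u\rangle=\langle\partial_u\phi(\theta),\phi(\theta)-\phi(\theta^*)\rangle_W, \tag{7}$$

$$\tfrac12u^TH_\theta u=\|\partial_u\phi(\theta)\|_W^2+\sum_{i,l}u_i^T\big[\nabla^2W(s_i-s_l)-\nabla^2W(s_i-t_l)\big]u_i. \tag{8}$$

**Definition 2.3** (Basins [1]). The ball $\Lambda_\beta=\{\theta:\|\theta-\theta^*\|<\beta\}$ is a *strong basin of attraction* if, for every small enough step size, any descent started in $\Lambda_\beta$ stays there and converges linearly to $\theta^*$. It is a *basin of strong convexity* if $g$ is strongly convex on it.

In this notation, [1, Theorem 3.2] and its proof give both properties for operators with standard weights whenever

$$\beta<\min\Big(\frac\epsilon4,\ \frac{a\lambda}{\sqrt{6b}\,d}\Big). \tag{9}$$

**Remark 2.1.** The number $Z_d^2$ is the mean of $c^{-2}$ under $\mathcal N(0,\lambda^{-2}I)$. It makes the mean kernel of the random measurements equal to $h$. Theorem 3.2 of [1] is written without this factor. Including it multiplies estimate (70) of [1] by $Z_d\le\sqrt6$, which gives (9). Without it, the inequality $\lambda^2\|\omega\|^2c(\omega)^2\le d/4$ would force $\gamma\ge3/4$.

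## 3 Dimension-free lower bounds on the size of basins

The weights and frequencies in this section are arbitrary. The relevant quantity is

$$2a-b=1-3(\gamma+\sigma)+\gamma\sigma,$$

which is positive when $\gamma+\sigma<1/3$.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and $b<2a$. Let $0<\beta\le\epsilon/4$ be such that*

$$\xi:=2a-b-\frac{9a\beta^2}{8\lambda^2}>0.$$

*If $\max_i\|s_i-t_i\|<\beta$, then*

$$\langle\nabla g(\theta),\theta-\theta^*\rangle\ge\frac{2\xi}{\lambda^2}\|\theta-\theta^*\|^2,\qquad\|\nabla g(\theta)\|\le\frac{2b}{\lambda^2}\|\theta-\theta^*\|. \tag{10}$$

*Consequently, $\Lambda_\beta$ is a strong basin of attraction. For $\theta_0\in\Lambda_\beta$ and $0<\tau\le\xi\lambda^2/(2b^2)$,*

$$\|\theta_n-\theta^*\|^2\le(1-2\tau\xi/\lambda^2)^n\,\|\theta_0-\theta^*\|^2 .$$

For example, if $\gamma+\sigma\le1/4$, one can take $\beta=\min(\epsilon/4,\lambda/3)$, and then $\xi\ge1/8$.

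*Proof.* Let $v=\theta-\theta^*$, $r_i=\|v_i\|$, $X_i=\partial_{v_i}\delta_{s_i}$ and $Y_i=\delta_{s_i}-\delta_{t_i}$. By (7),

$$\tfrac12\langle\nabla g(\theta),v\rangle=\sum_{i,l}\langle X_i,Y_l\rangle_W .$$

Define random distributions, independently for each $i$, as follows.

- $P_i$ equals $X_i$ or $Y_i$, each with probability $1/2$.
- $N_i$ equals $X_i$ or $-\partial_{v_i}\delta_{t_i+U_iv_i}$, each with probability $1/2$, where $U_i$ is uniform on $[0,1]$.

Then $\mathbb EP_i=(X_i+Y_i)/2$ and $\mathbb EN_i=(X_i-Y_i)/2$. By (4), $\|N_i\|_W=\|X_i\|_W$. Expanding the squares and using independence gives

$$\mathbb E\Big\|\sum_iP_i\Big\|_W^2-\mathbb E\Big\|\sum_iN_i\Big\|_W^2=\sum_{i\ne l}\langle X_i,Y_l\rangle_W-\frac12\sum_i\big(\|X_i\|_W^2-\|Y_i\|_W^2\big).$$

Therefore

$$\tfrac12\langle\nabla g(\theta),v\rangle=\mathbb E\Big\|\sum_iP_i\Big\|_W^2-\mathbb E\Big\|\sum_iN_i\Big\|_W^2+\sum_iD_i, \tag{11}$$

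where, with $y=\langle\omega,v_i\rangle$,

$$D_i=\langle X_i,Y_i\rangle_W+\frac{\|X_i\|_W^2-\|Y_i\|_W^2}{2}=\int y^2\Big[\operatorname{sinc}y+\frac{1-\operatorname{sinc}^2(y/2)}2\Big]\mathrm d\nu_W(\omega).$$

The bracket is at least $\operatorname{sinc}^2y$. For $|y|\le\pi$, this follows from $0\le\operatorname{sinc}y\le1$. For $|y|\ge\pi$, we have $|\operatorname{sinc}y|\le0.22$ and $\operatorname{sinc}^2(y/2)\le4/\pi^2$, so the bracket exceeds $0.07>0.22^2$. Hence, by Lemma 2.1 and (5),

$$D_i\ge\int\sin^2y\,\mathrm d\nu_W=\tfrac14\|\delta_{t_i+v_i}-\delta_{t_i-v_i}\|_W^2\ge ar_i^2(1-r_i^2).$$

Lemma 2.1 also applies to every realization of $(P_i)$ and of $(N_i)$. The first expectation in (11) is thus at least $a\sum_ir_i^2(1-r_i^2/8)$, and the second is at most $b\sum_ir_i^2$. These three bounds give the first inequality in (10). The second follows from (7), the Cauchy–Schwarz inequality and Lemma 2.1.

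Finally, (10) gives

$$\|v-\tau\nabla g(\theta)\|^2\le(1-4\tau\xi+4\tau^2b^2)\|v\|^2\le(1-2\tau\xi)\|v\|^2,$$

and we conclude by induction. □

The factor $d$ in (9) comes from a bound on $\|A\partial_u^2\phi(\theta)\|$. Identity (11) involves no second derivative.

The sum $\sum_iP_i$ mixes differences and derivatives, which is why we used the RIP with arbitrary amplitudes. If the radius may depend on $k$, the hypothesis of [1] suffices.

**Proposition 3.1.** *Suppose that Assumption 2.1 holds with only the unit-amplitude RIP, and that $b<2a$. There is $C>0$, depending only on $k$, $a$ and $b$, such that $\Lambda_{\min(\epsilon,\lambda)/C}$ is a strong basin of attraction.*

*Proof.* See Appendix A. □

For strong convexity we need a smaller RIP constant.

**Theorem 3.2.** *Suppose that Assumption 2.1 holds with $\gamma+\sigma\le1/(10\sqrt k)$. Then $H_\theta\succcurlyeq\frac1{2\lambda^2}I$ whenever $\max_i\|s_i-t_i\|<\min(\epsilon/32,\lambda/16)$.*

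*Proof.* See Appendix A. □

## 4 Upper bounds of order $\lambda/d$

Our main example shows that the constant $1/3$ cannot be increased, in Theorem 3.1 or in Proposition 3.1.

**Theorem 4.1.** *For every $\gamma\in(1/3,1)$ there is $k_0$ such that, for each $k\ge k_0$, there are constants $C,d_0,\epsilon_0$, depending only on $k$ and $\gamma$, with the following property.*

*Let $d\ge d_0$, $\epsilon\ge\epsilon_0\lambda$ and $R\ge3\epsilon$. For every sufficiently large $m$, there are an operator $A$ with $m$ measurements and standard weights, and positions $\theta^*$, such that:*

1. *Assumption 2.1 holds with RIP constant $\gamma$;*
2. *some point $\theta$ satisfies*

$$\|\theta-\theta^*\|\le\frac{C\lambda}{d},\qquad\nabla g(\theta)=0,\qquad H_\theta\succ0,\qquad g(\theta)>0.$$

*In particular, $\Lambda_\beta$ is not a strong basin of attraction for any $\beta>C\lambda/d$.*

All our examples have kernels close to $(1-\gamma_0)h+V$, where $\gamma_0<\gamma$ and $V$ oscillates at a frequency $L$ of order $d$. We first describe the admissible perturbations $V$, with $\lambda=1$.

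### 4.1 From profiles to measurement operators

Identify $\mathbb R^k$ with the first $k$ coordinates of $\mathbb R^d$. Let $\mathcal N=\{-1,0,1\}^k$, and let $|n|$ be the number of non-zero entries of $n\in\mathcal N$.

**Definition 4.1** (Profile). A *profile* is a family $(\Phi_n)_{n\in\mathcal N}$ of real smooth functions of the first $k$ coordinates, bounded together with each of their derivatives, such that $\Phi_{-n}(-z)=\Phi_n(z)$ and

$$V(z)=L^{-2}\sum_{n\in\mathcal N}h(z-Tn)\,\Phi_n\big(L(z-Tn)\big) \tag{12}$$

is positive definite on $\mathbb R^d$ for all $T,L>0$ and $d\ge k$.

**Definition 4.2** (Energy). A *configuration* is a family $(y_p)$ of at most $k$ points of $\mathbb R^d$ at mutual distances at least $1/8$. A pair $(p,q)$ has *type* $n=n(p,q)\in\mathcal N$ if $\|y_p-y_q-n\|\le1/20$. A pair has at most one type, and it has type $0$ exactly when $p=q$.

A profile has *energy at most $\Gamma$* if, for all $d\ge k$, all configurations and all vectors $u_p$,

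$$\sum_{(p,q)\text{ having a type}}\ \sup_z\big|u_p^T\nabla^2\Phi_{n(p,q)}(z)\,u_q\big|\le\Gamma\sum_p\|u_p\|^2. \tag{13}$$

Choose distinct $n_1,\dots,n_k\in\{0,e_1,\dots,e_k\}$ and write $\Phi_{il}=\Phi_{n_i-n_l}$. For $x\in(\mathbb R^d)^k$, define the limit functional

$$G(x)=(1-\gamma_0)\|x\|^2+\sum_{i,l}\big[\Phi_{il}(x_i-x_l)-2\Phi_{il}(x_i)+\Phi_{il}(0)\big].$$

By the symmetry of the profile,

$$\tfrac12\nabla_{x_i}G(x)=(1-\gamma_0)x_i+\sum_l\big[\nabla\Phi_{il}(x_i-x_l)-\nabla\Phi_{il}(x_i)\big]. \tag{14}$$

**Lemma 4.1.** *Fix $k$, numbers $0<\gamma_0<\gamma<1$, a profile of energy at most $\Gamma<\gamma+\gamma_0$, and $M,\zeta>0$. There are $c_0,d_0,\epsilon_0>0$ with the following property.*

*Let $d\ge d_0$, $\epsilon\ge\epsilon_0$ and $R\ge3\epsilon$. Set $L=c_0d$, $T=2\epsilon$ and $t_i=Tn_i$. For every sufficiently large $m$, some operator with standard weights satisfies Assumption 2.1 with constant $\gamma$, and the function $x\mapsto L^2g(\theta^*+x/L)$ is within $\zeta$ of $G$ in $\mathcal C^2$ norm on $\{\|x\|\le M\}$.*

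*Moreover,*

$$\tfrac12\nabla^2G(x)\succcurlyeq(1-\gamma_0)I+\operatorname{diag}(B_1,\dots,B_k),\qquad B_i=\sum_l\big[\nabla^2\Phi_{il}(x_i-x_l)-\nabla^2\Phi_{il}(x_i)\big]. \tag{15}$$

*Proof.* See Appendix B. □

The next lemma is used to bound energies.

**Lemma 4.2.** *Let $E\subset\mathcal N$ be linearly independent. For every configuration and all real numbers $\alpha_p$,*

$$\sum_{(p,q):\ n(p,q)\in\pm E}|\alpha_p\alpha_q|\le\sqrt{3k}\sum_p\alpha_p^2 .$$

*Proof.* Join $p$ and $q$ when $n(p,q)\in\pm E$. Let $q$ be a common neighbour of $p\ne p'$, and put $n=n(p,q)$ and $n'=n(q,p')$. Then $\|y_p-y_{p'}-n-n'\|\le1/10$. So the integer vector $n+n'$ is determined by $p$ and $p'$, and it is non-zero. By linear independence, it determines the unordered pair $\{n,n'\}$.

Given $p$ and $n$, there is at most one such $q$, since two candidates would be within distance $1/10$. Thus two distinct vertices have at most two common neighbours. The square of the adjacency matrix has row sums at most $3k$, so the adjacency matrix has norm at most $\sqrt{3k}$. □

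### 4.2 Proof of Theorem 4.1

The construction imitates the functional

$$(1-\gamma_0)\|x\|^2+\frac{2\gamma_0}{k}\Big(\sum_i\Psi\big(x_i^{(i)}\big)\Big)^2,$$

where $\Psi$ is smooth and $1$-Lipschitz with $\Psi(0)=0$. This functional is stationary at $x_i=e_i$ if $\Psi'(1)=-1$ and $\Psi(1)=(1-\gamma_0)/(2\gamma_0)$. Such a $\Psi$ exists exactly when $\gamma_0>1/3$. We obtain the cross terms of the square from a translation-invariant kernel by placing each spike on its own coordinate axis.

Set $\gamma_0=(\gamma+1/3)/2$ and

$$\vartheta=\frac{1-\gamma_0}{2\gamma_0}\in(0,1),\qquad r=\frac{1-\vartheta}{12},\qquad\eta=k^{-1/3}.$$

In this subsection, $k$ is large and the constants in $O(\cdot)$ depend only on $\gamma$.

**Step 1: the profile.** Choose $\Psi\in\mathcal C_c^\infty(\mathbb R)$ with $|\Psi|\le1$, $|\Psi'|\le1$ and

$$\Psi(y)=-y\ \text{ on }[-2r,2r],\qquad\Psi(y)=\vartheta+1-y\ \text{ on }[1-2r,1+2r].$$

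To obtain it, use these formulas on the intervals of radius $3r$. The segment joining the two pieces has slope $(\vartheta+6r)/(1-6r)=1$. Bring both ends to zero with slope $\pm1$, and convolve with an even mollifier supported in $[-r,r]$.

With the convention $f(y)=\int\hat f(\omega)e^{j\omega y}\,\mathrm d\omega$, put

$$Q(y)=1-2\eta\int|\hat\Psi(\omega)|(1-\cos\omega y)\,\mathrm d\omega .$$

For large $k$ we have $2\eta\|\hat\Psi\|_1\le1$. Then $Q$ is the characteristic function of a symmetric random variable of variance $O(\eta)$. Define

$$\Psi_n(z)=\prod_{l:\,n^{(l)}\ne0}\Psi\big(n^{(l)}z^{(l)}\big),\qquad\Pi_n(z)=\prod_{l\le k:\,n^{(l)}=0}Q\big(z^{(l)}\big),$$

$$F_n=\Psi_n\Pi_n,\qquad\Phi_n=\frac{2\gamma_0}{k}\,\eta^{|n|-2}F_n .$$

Let $h_1(y)=e^{-y^2/2}$. The function (12) is a positive multiple of $\prod_{l\le k}K(z^{(l)})\prod_{l>k}h_1(z^{(l)})$, where

$$K(y)=h_1(y)Q(Ly)+\eta\,h_1(y-T)\Psi(L(y-T))+\eta\,h_1(y+T)\Psi(-L(y+T)).$$

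We have

$$\hat K(\omega)=(1-2\eta\|\hat\Psi\|_1)\hat h_1(\omega)+2\eta\int\hat h_1(\omega-L\omega')\Big[|\hat\Psi(\omega')|+\operatorname{Re}\big(e^{-jT\omega}\hat\Psi(\omega')\big)\Big]\mathrm d\omega'\ge0 .$$

So $(\Phi_n)$ is a profile.

**Step 2: the energy.** The function $\Pi_n$ is the characteristic function of a centred random vector with covariance at most $O(\eta)I$. Hence $|\Pi_n|\le1$, $\|\nabla\Pi_n\|=O(\sqrt\eta)$ and $\|\nabla^2\Pi_n\|=O(\eta)$. Also $|\Psi_n|\le1$, $\|\nabla\Psi_n\|\le\sqrt{|n|}$ and $\|\nabla^2\Psi_n\|=O(|n|)$. Therefore, in operator norm,

$$\nabla^2F_n=\Pi_n\nabla^2\Psi_n+O\big(\sqrt{|n|\eta}+\eta\big). \tag{16}$$

Normalize $\sum_p\|u_p\|^2=1$, so that $\sum_{p,q}\|u_p\|\|u_q\|\le k$. We split the sum (13) according to $|n|$.

- The pairs of type $0$ contribute $O(1/(k\eta))$.
- The pairs with $|n|=1$ contribute $O(\sqrt k/(k\eta))$, by Lemma 4.2 with $E=\{e_1,\dots,e_k\}$.
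- The pairs with $|n|\ge3$ contribute $O(\max_{s\ge3}s\,\eta^{s-2})=O(\eta)$.

It remains to treat $|n|=2$. If $n$ has support $\{i,l\}$, the off-diagonal entries of $\nabla^2\Psi_n$ are at most $1$ in absolute value. So (16) gives

$$|u_p^T\nabla^2F_n\,u_q|\le(1+O(\sqrt\eta))\|u_p\|\|u_q\|+O\big(|u_p^{(i)}u_q^{(i)}|+|u_p^{(l)}u_q^{(l)}|\big).$$

The first term contributes at most $2\gamma_0+O(\sqrt\eta)$. For the second, fix a coordinate $i$ and apply Lemma 4.2 to $\alpha_p=u_p^{(i)}$, with $E=\{e_i+e_l\}_{l\ne i}$ and then with $E=\{e_i-e_l\}_{l\ne i}$. After summing over $i$, this term contributes $O(k^{-1/2})$.

The energy is thus at most $2\gamma_0+O(k^{-1/6})$, which is less than $\gamma+\gamma_0$ for large $k$.

**Step 3: the gradient.** Take $n_i=e_i$ and $\bar x=(e_1,\dots,e_k)$. For $l\ne i$ and $n=e_i-e_l$, we have $\Psi_n(z)=\Psi(z^{(i)})\Psi(-z^{(l)})$. Since $Q(0)=1$ and $Q'(0)=0$,

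$$\nabla F_n(e_i-e_l)=-\vartheta e_i+\vartheta e_l,\qquad\nabla F_n(e_i)=\vartheta e_l .$$

Moreover $\nabla F_0(0)=0$ and $\nabla F_0(e_i)=Q'(1)e_i$, with $Q'(1)=O(\eta)$. By (14) and the choice of $\vartheta$,

$$\tfrac12\nabla_{x_i}G(\bar x)=\Big(1-\gamma_0-2\gamma_0\vartheta\,\frac{k-1}k-\frac{2\gamma_0Q'(1)}{k\eta^2}\Big)e_i=O\Big(\frac1{k\eta}\Big)e_i .$$

Hence $\|\nabla G(\bar x)\|=O(k^{-1/6})$.

**Step 4: the Hessian.** Let $\|x-\bar x\|\le r$, $l\ne i$ and $n=e_i-e_l$. For $z=x_i-x_l$ and for $z=x_i$, both $z^{(i)}$ and $-z^{(l)}$ lie in the intervals where $\Psi$ is affine with slope $-1$. By (16),

$$\nabla^2F_n(z)=-\Pi_n(z)(e_ie_l^T+e_le_i^T)+O(\sqrt\eta).$$

The term $l=i$ in $B_i$ is $O(1/(k\eta))$. Thus, for some numbers $|\alpha_l|\le2$,

$$B_i=\frac{2\gamma_0}k\sum_{l\ne i}\alpha_l(e_ie_l^T+e_le_i^T)+O\Big(\sqrt\eta+\frac1{k\eta}\Big).$$

The sum over $l$ has norm at most $2\sqrt k$, so $\|B_i\|=O(k^{-1/6})$.

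**Step 5: conclusion.** Write $\kappa=1-\gamma_0$. For $k\ge k_0(\gamma)$, Steps 3 and 4 together with (15) give

$$\|\nabla G(\bar x)\|\le\kappa r/8,\qquad\nabla^2G\succcurlyeq\kappa I\ \text{ on }\{\|x-\bar x\|\le r\}.$$

Apply Lemma 4.1 with $M=\sqrt k+1$ and $\zeta=\kappa r/16$. The function $x\mapsto L^2g(\theta^*+x/L)$ is $\kappa/2$-strongly convex on this ball, and its gradient at $\bar x$ has norm less than $\kappa r/4$. Its values on the boundary therefore exceed its value at $\bar x$, so it has an interior minimizer $x\ne0$.

The point $\theta=\theta^*+x/L$ is a non-degenerate local minimum of $g$, and $\|\theta-\theta^*\|\le M/(c_0d)$. For large $d$ this distance is less than $\epsilon/4$, so $g(\theta)>0$ by Lemma 2.1. □

### 4.3 Basins of strong convexity

The order $1/\sqrt k$ in Theorem 3.2 is also optimal.

**Theorem 4.2.** *Let $k\ge4$ and $1/\sqrt k\le\gamma<1$. With the same quantifiers on $C,d,\epsilon,R,m$ as in Theorem 4.1, there are an operator with standard weights and positions $\theta^*$ that satisfy Assumption 2.1 with constant $\gamma$, and such that $g$ is not convex on $\Lambda_{C\lambda/d}$.*

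*Proof.* Choose $\gamma_0\in(1/(1+\sqrt k),\gamma)$. Set $\eta=k^{-1/2}\le1/2$ and $\Phi_n(z)=\frac{\gamma_0}2\eta^{|n|}\cos z^{(1)}$. The Fourier transform of (12) is a positive multiple of that of $h(z)\cos(Lz^{(1)})$, times $\prod_{l\le k}(1+2\eta\cos T\omega^{(l)})$. It is non-negative, so $(\Phi_n)$ is a profile.

Treating $|n|=0$, $|n|=1$ and $|n|\ge2$ separately, and using Lemma 4.2, we bound the energy by

$$\tfrac{\gamma_0}2\big(1+\eta\sqrt{3k}+\eta^2k\big)<2\gamma_0 .$$

Take $n_1=0$ and $n_l=e_l$ for $l\ge2$. On the line $x_1=ye_1$, $x_2=\dots=x_k=\pi e_1$, the function $G$ equals

$$(1-\gamma_0)y^2-\gamma_0\big(1+2(k-1)\eta\big)\cos y$$

plus a constant. Its second derivative at $y=\pi$ is at most $2-2\gamma_0(1+\sqrt k)<0$. Lemma 4.1, with $M=4\sqrt k$ and $\zeta$ small, concludes the proof. □

## 5 The case of one spike

Let $\kappa_1=-\min\operatorname{sinc}=0.2172\ldots$ and $\gamma_1=1/(1+2\kappa_1)=0.697\ldots$ The next result shows that the lower threshold $1/3$ is caused by interactions between spikes.

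**Theorem 5.1.** *Let $k=1$.*

1. *If Assumption 2.1 holds with $\gamma<\gamma_1$, then $\Lambda_{\min(\epsilon,\lambda)/C}$ is a strong basin of attraction, where $C$ depends only on $\gamma$.*
2. *If $\gamma_1<\gamma<1$, the conclusion of Theorem 4.1 holds.*

*Proof.* Here $a=1-\gamma$ and $b=1+\gamma$. If $\gamma<\gamma_1$, choose $\zeta>0$ such that $(1+\kappa_1)a>(\kappa_1+\zeta)b$. For $N\ge1$ large enough,

$$\operatorname{sinc}y+\kappa_1+\zeta\ge(1+\kappa_1)\operatorname{sinc}^2(Ny)\qquad\text{for all }y.$$

Indeed, the left side is at least $1+\kappa_1$ on a neighbourhood of $0$. Outside this neighbourhood it is at least $\zeta$, while the right side tends uniformly to $0$.

Let $v=\theta-\theta^*$ with $N\|v\|<\epsilon/4$, and put $y=\langle\omega,v\rangle$. As in the proof of Theorem 3.1,

$$\tfrac12\langle\nabla g(\theta),v\rangle=\int y^2\operatorname{sinc}y\,\mathrm d\nu_W\ge\big[(1+\kappa_1)a(1-N^2\|v\|^2)-(\kappa_1+\zeta)b\big]\|v\|^2 .$$

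This gives (10) with some $\xi>0$ when $\|v\|<\min(\epsilon,1)/C$, and the first claim follows.

For the second claim, take $\gamma_0\in(\gamma_1,\gamma)$, $\Phi_0(z)=2\gamma_0\cos z^{(1)}$ and $\Phi_{\pm1}=0$. This profile has energy at most $2\gamma_0$, and

$$G(x)=(1-\gamma_0)\|x\|^2+4\gamma_0(1-\cos x^{(1)}).$$

The derivative of $G(ye_1)$ is $2y(1-\gamma_0+2\gamma_0\operatorname{sinc}y)$. It is negative at the positive minimizer of $\operatorname{sinc}$ and positive at $2\pi$. Between these points $\operatorname{sinc}'>0$, so the derivative has a simple zero $y_*$. Then $y_*e_1$ is a non-degenerate local minimum of $G$. We conclude with Lemma 4.1, as in Step 5 of Section 4.2. □

## 6 Conclusion

For well separated spikes with known unit amplitudes, the RIP removes the dimension from the size of strong basins of attraction when $\gamma<1/3$. No larger threshold is valid for all $k$, and above it the order $\lambda/d$ of [1] is attained for large fixed $k$. Basins of strong convexity can already shrink to order $\lambda/d$ when $\gamma$ is of order $1/\sqrt k$.

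Our examples use designed frequencies, so they limit what the RIP implies and do not describe Gaussian sampling. We have not quantified their number of measurements. The exact threshold for each fixed $k\ge2$ and the behaviour at $\gamma=1/3$ remain open.

## A Proofs for Section 3

*Proof of Proposition 3.1.* Under the unit-amplitude RIP, Lemma 2.1 remains valid in two cases: when every $\pi_i$ is of the form $\delta_s-\delta_{s'}$, and, by a limit, when every $\pi_i$ is of the form $\partial_u\delta_s$.

We work in $L^2(\nu_W)$, with norm $\|\cdot\|_2$ and the real part of its inner product. Let $v=\theta-\theta^*$, $y_i=\langle\omega,v_i\rangle$ and $q=(\sum_iy_i^2)^{1/2}$. Then $\|q\|_2\le\sqrt b\,\|v\|$. For $N\ge1$, define

$$X=\sum_ijy_ie^{j\langle\omega,s_i\rangle},\qquad Y_N=\frac1N\sum_i(e^{jNy_i}-1)e^{j\langle\omega,t_i\rangle},\qquad S=\frac{X+Y_1}2 .$$

The functions $X$ and $Y_N$ differ from $\sum_ijy_ie^{j\langle\omega,t_i\rangle}$ by at most $q^2$ and $Nq^2/2$ respectively. So, pointwise,

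$$|S-Y_N|\le2Nq^2,\qquad|Y_N|\le\min(\sqrt k\,q,\ 2k/N).$$

Fix an integer $n\ge2$. The sets $E_N=\{\omega:1/n<Nq\le n\}$, for $N=n^{2p}$ with integers $0\le p<n^2$, are disjoint. One of them satisfies $\|q1_{E_N}\|_2\le\|q\|_2/n$. For this $N$, the three cases $Nq\le1/n$, $\omega\in E_N$ and $Nq>n$ give

$$|Y_N|\le|S|+\sqrt k\,q1_{E_N}+2kq/n .$$

Hence $\|S\|_2\ge\|Y_N\|_2-3k\sqrt b\,\|v\|/n$.

Suppose that $\|v\|<n^{-2n^2}\min(\epsilon/4,1)$. Lemma 2.1 and (5) give $\|Y_N\|_2^2\ge a(1-1/n)\|v\|^2$. They also bound $\|X\|_2^2$ and $\|Y_1\|_2^2$ by $b\|v\|^2$. For $n$ large enough in terms of $k$, $a$ and $b$, we get

$$\tfrac12\langle\nabla g(\theta),v\rangle=\langle X,Y_1\rangle=2\|S\|_2^2-\frac{\|X\|_2^2+\|Y_1\|_2^2}2\ge\frac{2a-b}2\|v\|^2 .$$

The bound on $\|\nabla g\|$ and the convergence follow as in Theorem 3.1. □

*Proof of Theorem 3.2.* The first term of (8) is at least $a\|u\|^2$. To bound the other terms, fix $i$ and a unit vector $w\in\mathbb R^d$.

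Suppose $k\ge2$. For points $y_l\in B(t_l,\epsilon/4)$, let $\pi=\partial_w\delta_{s_i}$ and $\pi'=(k-1)^{-1/2}\sum_{l\ne i}\partial_w\delta_{y_l}$. By Lemma 2.1, both $\|\pi\pm\pi'\|_W^2$ lie in $[2a,2b]$. Polarization and (4) give

$$\Big|\sum_{l\ne i}w^T\nabla^2W(s_i-y_l)w\Big|\le\frac{b-a}2\sqrt{k-1}.$$

We use this with $y_l=s_l$ and with $y_l=t_l$.

The term $l=i$ in the direction $w$ equals $-J$, where

$$J=\int\langle\omega,w\rangle^2\big(1-\cos\langle\omega,s_i-t_i\rangle\big)\,\mathrm d\nu_W .$$

Let $\rho=\min(\epsilon/4,1/2)$ and $f(\omega)=4\rho^{-2}\sin^2(\rho\langle\omega,w\rangle/2)$. Then $f\le\min(\langle\omega,w\rangle^2,4/\rho^2)$. By Lemma 2.1 and (5), $\int f\,\mathrm d\nu_W\ge a(1-\rho^2/4)$. Since $\|s_i-t_i\|\le\rho/8$,

$$J\le2\int\big(\langle\omega,w\rangle^2-f\big)\mathrm d\nu_W+\frac2{\rho^2}\int\langle\omega,s_i-t_i\rangle^2\mathrm d\nu_W\le2(b-a)+\frac a8+\frac b{32}.$$

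Altogether,

$$\tfrac12H_\theta\succcurlyeq\Big(\frac{7a}8-\frac b{32}-(2+\sqrt{k-1})(b-a)\Big)I .$$

We have $a\ge0.9$, $b\le1.2$, $b-a=2(\gamma+\sigma)\le1/(5\sqrt k)$ and $2+\sqrt{k-1}\le\sqrt{5k}$. The coefficient therefore exceeds $1/4$. □

## B Proof of Lemma 4.1

Let $W_0=(1-\gamma_0)h+V$. The constants in $O(\cdot)$ may depend on the data fixed in the lemma, but not on $d$, $T$, $L$ or $R$. We write $o(1)$ for a quantity that tends to $0$ as $\min(T,L)\to\infty$, uniformly in $d$ and $R$. The derivatives of $h$ of order at most four have operator norm at most $Ce^{-\|z\|^2/4}$, with $C$ absolute.

**Step 1: second derivatives.** Differentiating (12) gives

$$\nabla^2V(z)=\sum_nh(z-Tn)\,\nabla^2\Phi_n(L(z-Tn))+O(1/L).$$

Let $(y_p)$ be at most $k$ points at mutual distances at least $T/8$, so that $(y_p/T)$ is a configuration. If $n$ is not the type of $(p,q)$, then $h(y_p-y_q-Tn)\le e^{-T^2/800}$. By (4) and (13),

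$$\Big\|\sum_p\partial_{u_p}\delta_{y_p}\Big\|_V^2\le(\Gamma+o(1))\sum_p\|u_p\|^2. \tag{17}$$

Also, for $n\in\mathcal N$ and $\|z\|\le2M$,

$$\nabla^2V(Tn+z/L)=\nabla^2\Phi_n(z)+o(1),\qquad\nabla^2h(Tn+z/L)=-1_{n=0}\,I+o(1). \tag{18}$$

The difference between the two sides of (15) is the quadratic form $-\sum_{i,l}u_i^T\nabla^2\Phi_{il}(x_i-x_l)u_l$. By (18), used with any $M\ge\|x\|$, this form is the limit of $\|\sum_i\partial_{u_i}\delta_{t_i+x_i/L}\|_V^2\ge0$. This proves (15).

**Step 2: decomposition of secants.** Write a dipole as

$$\pi=\alpha\,\frac{\delta_y+\delta_{y'}}2+\alpha'(\delta_y-\delta_{y'}),\qquad\rho=\|y-y'\|,$$

with $y=y'$ and $\alpha'=0$ for a single spike. The two terms are orthogonal for $h$, so

$$\|\pi\|_h^2=\tfrac12\alpha^2(1+e^{-\rho^2/2})+2\alpha'^2(1-e^{-\rho^2/2})\ge\tfrac12\big(\alpha^2+\alpha'^2\min(\rho,1)^2\big).$$

Let $E_\pi$ be the segment $[y,y']$ if $\rho\le1$, and the set $\{y,y'\}$ otherwise. It follows that

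$$\Big|\int f\,\mathrm d\pi\Big|\le C\|\pi\|_h\sup_{E_\pi}\big(|f|+\|\nabla f\|\big).$$

Applying this in each variable gives, for every even $\mathcal C^2$ function $U$,

$$|\langle\pi,\pi'\rangle_U|\le C\,\|\pi\|_h\|\pi'\|_h\,\|U\|_{\mathcal C^2(E_\pi-E_{\pi'})}, \tag{19}$$

with $C$ absolute. Taking $U=h$ shows that $\sigma=o(1)$.

Now let $x\in\Sigma_{k,\epsilon/2}-\Sigma_{k,\epsilon/2}$. Match a spike of the first measure with a spike of the second when their distance is at most $\epsilon/4$. Each spike has at most one partner. So $x=\sum_p\pi_p$ is a sum of at most $2k$ dipoles whose supports are more than $\epsilon/4$ apart, and at most $k$ of them have two points. By (19),

$$\sum_p\|\pi_p\|_h^2\le(1+o(1))\|x\|_h^2,\qquad|\langle x,x\rangle_U|\le O(1)\,\|U\|_{\mathcal C^2(B(0,2R))}\,\|x\|_h^2. \tag{20}$$

**Step 3: the RIP for $W_0$.** Since $V$ is positive definite, $\|x\|_{W_0}^2\ge(1-\gamma_0)\|x\|_h^2$.

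For the upper bound, fix $\rho_0\in(0,1)$ such that

$$\Gamma':=\frac{\Gamma}{1-\rho_0^2/4}<\gamma+\gamma_0 .$$

Let $x'$ be the sum of the terms $\alpha_p'(\delta_{y_p}-\delta_{y_p'})$ over the dipoles with $0<\rho_p\le\rho_0$. The remainder $x-x'$ has total variation $O(\|x\|_h)$. As $\sup|V|=O(L^{-2})$, we get $\|x-x'\|_V=o(1)\|x\|_h$.

With $u_p=\alpha_p'(y_p-y_p')$, we have

$$x'=\int_0^1\sum_p\partial_{u_p}\delta_{y_p'+t(y_p-y_p')}\,\mathrm dt,\qquad(1-\rho_0^2/4)\|u_p\|^2\le\|\pi_p\|_h^2 .$$

For each $t$, the sum has at most $k$ points. Their mutual distances are at least $\epsilon/2-2\ge T/8$ when $\epsilon\ge8$. By (17), (20) and the triangle inequality, $\|x\|_V^2\le(\Gamma'+o(1))\|x\|_h^2$.

Since $1-\gamma_0+\Gamma'<1+\gamma$, the seminorm $\|\cdot\|_{W_0}$ satisfies (6) with a constant strictly less than $\gamma$ once $T$ and $L$ are large.

**Step 4: sampling with standard weights.** The function $V$ is the product of a function of the first $k$ coordinates and a Gaussian in the others. So $\nu_V=\nu'\otimes\mathcal N(0,I_{d-k})$. Evaluating (12) and its fourth derivatives at $0$ shows that $\nu'$ has mass $O(L^{-2})$ and fourth moment $O(L^2)$.

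For $\omega=(\omega',\omega'')\in\mathbb R^k\times\mathbb R^{d-k}$, we have $c(\omega)^{-2}\le3(1+\|\omega'\|^4/d^2+\|\omega''\|^4/d^2)$. Hence

$$\int c^{-2}\,\mathrm d\nu_V=O\big(L^{-2}+L^2/d^2\big).$$

Take $L=c_0d$, with $c_0$ small and then $d$ large, so that this integral is at most $\gamma_0$. Since $\int c^{-2}\,\mathrm d\nu_h=Z_d^2$, the measure $Z_d^{-2}c^{-2}\nu_{W_0}$ has mass at most $1$. Complete it to a probability measure by adding an atom at a frequency $\omega_\infty$, and draw $\omega_1,\omega_2,\dots$ independently from this measure.

The operator with standard weights and frequencies $\omega_1,\dots,\omega_m$ has the kernel

$$W_m(z)=\frac{Z_d^2}m\sum_{l=1}^mc(\omega_l)^2\cos\langle\omega_l,z\rangle .$$

Its mean differs from $W_0$ by $p\,Z_d^2\,c(\omega_\infty)^2\cos\langle\omega_\infty,z\rangle$, where $p\le1$ is the mass of the atom. This term tends to $0$ in $\mathcal C^2$ as $\|\omega_\infty\|\to\infty$.

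For fixed $d$, the function $c(\omega)^2(1+\|\omega\|^3)$ is bounded, so $(W_m)$ is bounded in $\mathcal C^3$. By the law of large numbers on a countable dense set and the Arzelà–Ascoli theorem, $W_m$ converges almost surely to its mean in $\mathcal C^2(B(0,2R))$.

Thus $\|W_m-W_0\|_{\mathcal C^2(B(0,2R))}$ can be made smaller than any prescribed number for all large $m$. By (20) and Step 3, the operator then has the RIP with constant $\gamma$. The positions $t_i=2\epsilon n_i$ satisfy the remaining conditions of Assumption 2.1.

**Step 5: the landscape.** The Hessian of $x\mapsto L^2g(\theta^*+x/L)$ is $H_{\theta^*+x/L}$. By (4) and (8), it is a fixed linear expression in the values of $\nabla^2W_m$ at the points

$$T(n_i-n_l)+(x_i-x_l)/L\qquad\text{and}\qquad T(n_i-n_l)+x_i/L .$$

For $\|x\|\le M$ and large $T$ and $L$, these points lie in $B(0,2R)$. By (18), the Hessian differs from $\nabla^2G(x)$ by $o(1)+O(\|W_m-W_0\|_{\mathcal C^2(B(0,2R))})$. Both functions and their gradients vanish at $x=0$, so integration gives the same estimate in $\mathcal C^2$ norm on $\{\|x\|\le M\}$.

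Choosing $\epsilon_0$ and $d_0$ large, and then the sampling error of Step 4 small, makes this difference at most $\zeta$. □
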